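# The Bias as a Noise-Free Error: A Short Proof of Unbiasedness for Generalization Error Estimation under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

When training and test inputs have different distributions, the usual model selection criteria are biased. Sugiyama and Müller proposed a generalization error estimator for linear regression whose bias is zero for realizable targets, small for almost realizable targets, and of order $n^{-1/2}$ in general. In this paper, we give a simpler proof of this result. The estimation error is a quadratic polynomial in the outputs whose quadratic part has trace zero, so the bias is just the error committed on noise-free data. One deterministic inequality then gives all three assertions, without the central limit theorem. It also covers model comparison and a growing number of basis functions. The asymptotic assertion needs two conditions which the original proof uses without listing them as assumptions, and we show by examples that neither can be deleted.

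**Keywords**

linear regression, generalization error, covariate shift, importance weighting, unbiasedness, model selection

**AMS subject classification:** Primary: 62J05; Secondary: 62F12

## 1 Introduction

Most methods for assessing a learned function presume that future inputs will resemble the training inputs. In extrapolation or active learning they do not, and this situation is called the *covariate shift* [6]. An estimator of the generalization error then has to account for the change of distribution.

Two approaches are relevant here. The first corrects Akaike's criterion by the ratio of the test and training densities [6], and is justified for large samples. The second is the *subspace information criterion* [8], a relative of Mallows' $C_L$ [4]. It is exactly unbiased for finite samples, provided that the model contains the target. Sugiyama and Müller [7] combined the two, and their main result [7, Lemma 1] states that the combined estimator inherits both guarantees.

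Their proof is already short, and we know of no simpler one in the literature. It evaluates the noise expectations of a cross term and of a variance estimate, cancels the unknown noise variance between them, and finds the orders of the remaining matrix products by two limit theorems.

In this paper, we show that part of this work is unnecessary (see Table 1). Averaging over the noise has the same effect as setting the noise to zero, so neither expectation has to be evaluated. The noise-free error is bounded by a single inequality. Apart from one use of the weak law of large numbers, the asymptotic analysis consists of applying Markov's inequality to its factors.

Table 1: Ingredients of the two proofs.

| | Original proof [7] | Present proof |
|---|---|---|
| Noise | Two expectations, then cancellation | One trace is zero |
| Residual term | Central limit theorem | Variance of a sample mean |
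| Trace term | Order asserted | Bounded directly, with no extra assumption |
| Weighted Gram matrix | Law of large numbers | Law of large numbers |
| Growing dimension | Separate entrywise calculation | Same inequality |

One qualification is needed. Under only the assumptions listed in [7], the asymptotic assertion is false. We prove it under conditions on which the original proof also relies, so every case established there is covered.

Section 2 fixes the setting, and Section 3 states the results and relates them to earlier work. Section 4 gives the two counterexamples, and Section 5 concludes. Proofs of the statements in Section 3 are in the Appendix.

## 2 Problem Formulation

In this section, we recall the setting of [7]. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix.

Let $p_x$ and $p_t$ be known, strictly positive densities on $\mathcal D\subset\mathbb R^d$, for training and test inputs respectively, and put $w=p_t/p_x$. We observe

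$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where the $x_i$ are independent with density $p_x$. The $\epsilon_i$ are independent of one another and of the inputs, with mean zero and variance $\sigma^2$. We write $\mathbb E_\epsilon$ for the expectation over the noise with the inputs fixed, and

$$y=(y_1,\dots,y_n)^\top,\qquad z=(f(x_1),\dots,f(x_n))^\top .$$

Let $\varphi=(\varphi_1,\dots,\varphi_p)^\top$ consist of $p<n$ linearly independent functions in $L^2(p_t)$, and suppose $f\in L^2(p_t)$. The matrix $U=\int\varphi\varphi^\top p_t\,dx$ is then positive definite. Orthogonal projection in $L^2(p_t)$ gives

$$f=\langle\alpha^*,\varphi\rangle+r,\qquad \int r\,\varphi\,p_t\,dx=0. \tag{1}$$

We put $\delta=\max_i|r(x_i)|$. The *design matrix* $X$ has rows $\varphi(x_i)^\top$ and is assumed to have rank $p$.

The learned function is $\widehat f=\langle Ly,\varphi\rangle$, where the $p\times n$ *learning matrix* $L$ may depend on the inputs but not on the noise. By Eq.(1), its *generalization error* is

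$$J=\int(\widehat f-f)^2p_t\,dx=\langle ULy,Ly\rangle-2\langle ULy,\alpha^*\rangle+C, \tag{2}$$

where $C=\int f^2p_t\,dx$ is the same for all models.

In asymptotic statements, $p$ is fixed unless we say otherwise. It is assumed in [7] that all entries of $L$ are $\mathcal O_p(n^{-1})$. Since $\|L\|\le\sqrt{pn}\,\max_{j,i}|L_{ji}|$, this gives

$$\|L\|=\mathcal O_p(n^{-1/2}), \tag{3}$$

which is all we need. Note that Eq.(3) also holds if the entries are of order $n^{-1}$ only in mean square.

## 3 Generalization Error Estimator

In this section, we write the error of the estimator as a polynomial and state the consequences.

### 3.1 Derivation

Let $D=\mathrm{diag}(w(x_1),\dots,w(x_n))$, and let

$$A=(X^\top DX)^{-1}X^\top D,\qquad G=I-X(X^\top X)^{-1}X^\top,\qquad \tau=\mathrm{tr}(ULA^\top).$$

Here $A$ is the learning matrix of importance-weighted least squares, denoted by $\widehat L_u$ in [7], and $G$ is an orthogonal projection of rank $n-p$. They satisfy $AX=I$ and $GX=0$. The estimator of [7] and its bias are

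$$\widehat J=\langle ULy,Ly\rangle-2\langle ULy,Ay\rangle+2\tau\frac{\|Gy\|^2}{n-p},\qquad B_\epsilon=\mathbb E_\epsilon[\widehat J-J]+C .$$

Subtracting Eq.(2), we have $\widehat J-J+C=R(y)$, where

$$R(v)=2\tau\frac{\|Gv\|^2}{n-p}-2\langle ULv,\,Av-\alpha^*\rangle,\qquad v\in\mathbb R^n. \tag{4}$$

### 3.2 Unbiasedness

Put $\psi_i=w(x_i)\varphi(x_i)$, and define the sample means

$$\widehat U=\frac1n\sum_{i=1}^n\psi_i\varphi(x_i)^\top,\qquad s=\frac1n\sum_{i=1}^n r(x_i)\psi_i,\qquad m=\frac1n\sum_{i=1}^n\|\psi_i\| .$$

Also put $\kappa=\|\widehat U^{-1}U\|$ and $\zeta=\|Gz\|^2/(n-p)$. Then we have the following lemma.

**Lemma 1** *For any fixed inputs and any $L$, we have $B_\epsilon=R(z)$ and*

$$|B_\epsilon|\le 2\kappa\,\bigl(\|Lz\|\,\|s\|+\zeta\,m\,\|L\|\bigr). \tag{5}$$

Thus the bias is the value that $\widehat J-J+C$ would take if the outputs were observed without noise. The main result follows from Eq.(5).

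**Theorem 2**

*(a) If $\delta=0$, then $B_\epsilon=0$.*

*(b) With the inputs, $L$ and $\alpha^*$ fixed, $B_\epsilon=\mathcal O(\delta)$ as $\delta\to0$.*

*(c) Suppose that Eq.(3) holds, and that*

$$V=\int w^2r^2\|\varphi\|^2p_x\,dx<\infty, \tag{6}$$

$$\int f^2p_x\,dx<\infty. \tag{7}$$

*Then $B_\epsilon=\mathcal O_p(n^{-1/2})$. This remains true if Eq.(7) is weakened to*

$$Lz=\mathcal O_p(1)\quad\text{and}\quad\zeta=\mathcal O_p(1). \tag{8}$$

The three parts are Eqs.(30)–(32) of [7]. Condition (6) is the finite variance required by the central limit theorem in Eq.(75) of [7]. Condition (8) is asserted without proof in the last sentence of the original argument. Part (c) therefore assumes nothing beyond what that argument uses, and Eq.(7) provides a simple way to verify Eq.(8).

### 3.3 Effectiveness in Model Comparison

Consider two learning matrices $L_1,L_2$ with the same basis functions, and let $\Delta$ denote the second value of a quantity minus the first. Since $R$ is linear in $L$, Theorem 2 applies directly to differences. This recovers [7, Lemma 4].

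**Corollary 3** *Suppose that $L_1$ and $L_2$ satisfy Eq.(3), that Eqs.(6) and (7) hold, and that the entries of $\Delta L$ are uniformly $\mathcal O_p(n^{-t})$. If $b=(L_1+L_2)z-2\alpha^*=\mathcal O_p(n^{-u})$ with $u<\frac12$, then*

$$\Delta B_\epsilon=\mathcal O_p(n^{\frac12-t}),\qquad \mathbb E_\epsilon[\Delta J]=\mathcal O_p(n^{1-t-u}).$$

*Here Eq.(7) may be weakened to $\Delta Lz=\mathcal O_p(n^{1-t})$ and $\zeta=\mathcal O_p(1)$.*

### 3.4 Relation to Other Proofs

The formula $B_\epsilon=R(z)$ is equivalent to Eq.(73) of [7]. What changes is how it is obtained and bounded. The fact behind it, that a trace-free quadratic form in the noise has mean zero, is classical. It is a form of the mean value property of harmonic polynomials, and trace conditions of this kind are basic to Rao's theory of quadratic unbiased estimation [5].

Controlling a least-squares residual through the normal equations and the exact value of $\mathbb E\|s\|^2$ is also a known device. It appears in the work of Cohen, Davenport and Leviatan [1] and, with importance weights, in that of Cohen and Migliorati [2]. The role of second moments of the weights is studied in [3].

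Recently, Zhang, Xie and Zhang [9] analyzed a closely related criterion for model averaging, and a remainder of the same form as $R(z)$ appears in their Eq.(21). They allow estimated densities, which we do not treat. They assume a bounded density ratio and fourth moments of the noise and the basis functions, none of which Theorem 2 needs.

## 4 Examples

In this section, we show that the conditions in Theorem 2(c) cannot simply be deleted. These examples play no part in the proof.

Let $\mathcal D=(0,1)$, $p=1$, $\varphi=1$ and $L=(1/n,\dots,1/n)$, which is ordinary least squares. Then $U=1$ and $\tau=1/n$, and $\widehat U\to1$ in probability. With $\bar z$ the mean of the entries of $z$, Lemma 1 gives

$$B_\epsilon=\frac{2\zeta}{n}-\frac{2\bar z\,s}{\widehat U},\qquad \zeta=\frac1{n-1}\sum_{i=1}^n(z_i-\bar z)^2 . \tag{9}$$

Both examples satisfy all the assumptions listed in [7].

### 4.1 Heavy-Tailed Weights

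Let $p_x(x)=4x^3$, $p_t(x)=1$ and $f(x)=x$, so that $r(x)=x-\frac12$. Then Eqs.(7) and (8) hold, but $V=\infty$.

Put $h=n^{-1/4}$. The event that all $x_i>h$ has probability $(1-1/n)^n\to e^{-1}$. Given this event, the inputs are independent with density $p_x/(1-h^4)$ on $(h,1)$. The conditional mean of $s$ is therefore

$$\frac{1}{1-h^4}\int_h^1r\,dx=\Bigl(\frac12+o(1)\Bigr)h,$$

and its conditional variance is at most

$$\frac{1}{n(1-h^4)}\int_h^1\frac{dx}{16x^3}\le\Bigl(\frac1{32}+o(1)\Bigr)h^2 .$$

By Chebyshev's inequality, $s\ge h/4$ has unconditional probability at least $1/(2e)-o(1)$. Since $\bar z\to4/5$ in probability and $\zeta\le1$, Eq.(9) shows that $|B_\epsilon|\ge n^{-1/4}/4$ with probability at least $1/(2e)-o(1)$. Hence $B_\epsilon$ is not $\mathcal O_p(n^{-1/2})$.

### 4.2 Heavy-Tailed Training Outputs

Let $p_x(x)=1$, $p_t(x)=3x^2$ and $f(x)=1/x$. Then $f\in L^2(p_t)$ and $V<\infty$, so $s=\mathcal O_p(n^{-1/2})$ as in Appendix B.

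Since $\mathbb E z_i^{4/5}=5$, we have $\sum_i z_i\le(\sum_i z_i^{4/5})^{5/4}=\mathcal O_p(n^{5/4})$. Thus $\bar z=\mathcal O_p(n^{1/4})$, and the second term of $B_\epsilon$ in Eq.(9) tends to zero in probability.

On the other hand, some $z_i$ exceeds $n$ with probability at least $1-e^{-1}$, and on this event $\zeta/n\ge1-o_p(1)$. Hence $B_\epsilon\ge1$ with probability at least $1-e^{-1}-o(1)$, and the estimator is not even asymptotically unbiased.

## 5 Conclusions and Discussion

In this paper, we derived the unbiasedness theorem of Sugiyama and Müller from the observation that the bias equals the noise-free error. The exact, approximate and asymptotic assertions all follow from Eq.(5), as does the extension to $p=o(n^{1/2})$ (see the Remark in Appendix B).

The proof uses the noise only through its zero mean and its covariance $\sigma^2I$, so uncorrelated noise is enough. For non-linear learning methods, $R$ is no longer a quadratic polynomial and a different argument would be required.

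## A Proof of Lemma 1

By Eq.(4), $R$ is a polynomial of degree at most two. Its quadratic part is $v^\top Qv$, where

$$Q=\frac{2\tau}{n-p}\,G-2A^\top UL,\qquad \mathrm{tr}(Q)=2\tau-2\tau=0 .$$

Since $y-z$ has mean zero and covariance $\sigma^2I$,

$$B_\epsilon=\mathbb E_\epsilon R(y)=R(z)+\sigma^2\,\mathrm{tr}(Q)=R(z).$$

The $i$-th column of $A$ is $\widehat U^{-1}\psi_i/n$, and $AX=I$. Hence $Az-\alpha^*=A(z-X\alpha^*)=\widehat U^{-1}s$. Writing $\ell_i$ for the $i$-th column of $L$ and using the symmetry of $\widehat U$, we obtain

$$R(z)=\frac{2\zeta}{n}\sum_{i=1}^n\langle\widehat U^{-1}U\ell_i,\psi_i\rangle-2\langle\widehat U^{-1}ULz,s\rangle .$$

The Cauchy–Schwarz inequality and $\|\ell_i\|\le\|L\|$ give Eq.(5). (Q.E.D.)

## B Proof of Theorem 2

*(a) and (b).* The entries of $z-X\alpha^*$ are the $r(x_i)$, and $GX=0$. Therefore

$$\|s\|\le m\delta,\qquad \zeta\le\frac{n\delta^2}{n-p},\qquad \|z\|\le\|X\alpha^*\|+\sqrt n\,\delta .$$

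Both claims follow from Eq.(5).

*(c).* Multiplication by $w$ turns expectations under $p_x$ into integrals against $p_t$. Thus $\widehat U$ is a mean of independent, identically distributed integrable matrices with expectation $U$. By the weak law of large numbers, $\kappa\to1$ in probability.

By Eq.(1), the independent summands of $s$ have mean zero. Hence

$$\mathbb E\|s\|^2=\frac Vn,\qquad \mathbb E\,m=\int\|\varphi\|\,p_t\,dx\le\sqrt{\mathrm{tr}(U)} . \tag{10}$$

Markov's inequality gives $\|s\|=\mathcal O_p(n^{-1/2})$ and $m=\mathcal O_p(1)$. Under Eqs.(3) and (8), both terms in Eq.(5) are therefore $\mathcal O_p(n^{-1/2})$.

Finally, Eq.(7) gives $\|z\|^2=\mathcal O_p(n)$, again by Markov's inequality. This implies Eq.(8), because $\|Lz\|\le\|L\|\,\|z\|$ and $\zeta\le\|z\|^2/(n-p)$. (Q.E.D.)

**Remark:** Eq.(5) also covers the case $p=o(n^{1/2})$ discussed in [7]. Suppose that the entries of $L$ are uniformly $\mathcal O_p(n^{-1})$ and that Eq.(7) holds. Suppose that $w\varphi_j\varphi_k$ and $wr\varphi_j$ have uniformly bounded second moments under $p_x$, which is the uniform version of what the central limit theorems in [7] require. Suppose also that $\|\widehat U^{-1}\|=\mathcal O_p(1)$, which follows from the assumption in [7] that the entries of $\widehat U^{-1}$ are $\mathcal O_p(p^{-1})$.

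Summing the variances of the entries gives $\mathbb E\|\widehat U-U\|^2=\mathcal O(p^2/n)$, so

$$\kappa\le1+\|\widehat U^{-1}\|\,\|U-\widehat U\|=\mathcal O_p(1).$$

Both $V$ and $\mathrm{tr}(U)$ are $\mathcal O(p)$. By Eq.(10) and the bounds above, $\|s\|$ and $\|L\|$ are $\mathcal O_p(\sqrt{p/n})$, while $m$ and $\|Lz\|$ are $\mathcal O_p(\sqrt p)$, and $\zeta=\mathcal O_p(1)$. Hence $B_\epsilon=\mathcal O_p(p\,n^{-1/2})=o_p(1)$. As before, Eq.(7) is used only to bound $\|Lz\|$ and $\zeta$.

## C Proof of Corollary 3

By linearity, $n^{t-1}\Delta B_\epsilon$ is the bias for the learning matrix $n^{t-1}\Delta L$, which satisfies Eq.(3). Theorem 2(c) gives the first claim.

By Eq.(2), $\Delta J=\langle U\Delta Ly,(L_1+L_2)y-2\alpha^*\rangle$, so

$$\mathbb E_\epsilon[\Delta J]=\langle U\Delta Lz,b\rangle+\sigma^2\,\mathrm{tr}\bigl(U\Delta L(L_1+L_2)^\top\bigr).$$

We have $\|\Delta L\|=\mathcal O_p(n^{1/2-t})$ and $\Delta Lz=\mathcal O_p(n^{1-t})$. The first term is therefore $\mathcal O_p(n^{1-t-u})$. The absolute value of the trace is at most $p\|U\|\,\|\Delta L\|\,\|L_1+L_2\|=\mathcal O_p(n^{-t})$, which is of smaller order. (Q.E.D.)
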